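# A short proof of asymptotic normality, with a corrected covariance, for varying-coefficient quantile regression with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wan and Zhou (2015) estimate varying-coefficient regression quantiles from censored data by local linear fitting with inverse probability weights. We give a short, self-contained proof of their asymptotic normality theorem in corrected form. The published rate and bias are right, but an example shows that the published covariance matrices are not. Under standard smoothness conditions and a uniform integrability condition, one elementary argument covers censoring estimators that are asymptotically linear, or that merely converge faster than $(nh)^{-1/2}$. The bandwidth need only satisfy $h\to0$ and $nh\to\infty$. The conditional Kaplan–Meier estimator is treated through an exact identity for its weights, under additional support, smoothness and bandwidth conditions. In that case the covariance depends on the ratio of the two bandwidths.

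*Keywords:* Conditional Kaplan–Meier estimator; Convexity; Covariate-dependent censoring; Inverse probability weighting; Local linear fitting

## 1. Introduction

Varying-coefficient quantile regression combines the regression quantiles of Koenker and Bassett (1978) with the model of Hastie and Tibshirani (1993), in which covariate effects change smoothly with an index variable. Honda (2004), Kim (2007) and Cai and Xu (2008) studied it for complete data. For censored responses, El Ghouch and Van Keilegom (2009) analyzed local linear quantile estimators, and Yin et al. (2014) estimated varying coefficients by a moment method. Xie et al. (2015), hereafter XWZ, proposed a local linear estimator with inverse probability weights. Their main result, Theorem 2, asserts its asymptotic normality.

The proof in XWZ has three branches. Kaplan–Meier weights are handled by a martingale representation, a quadratic expansion of the criterion and the convexity lemma of Pollard (1991). Covariate-dependent weights require a second expansion. The conditional Kaplan–Meier estimator of Beran (1981) is handled by the semiparametric theorem of Chen et al. (2003), together with results of González-Manteiga and Cadarso-Suárez (1994). Related work on sums with Beran weights, which aims at uniform results, uses asymptotic equicontinuity (Lopez, 2011) or $U$-processes (Ausset et al., 2022).

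The purpose of this paper is to show that much less is needed. When the parameter moves by $(nh)^{-1/2}$, only about $(nh)^{1/2}$ local residuals change sign. Consistency of the weights therefore controls the increments of the score, and the weights need closer study at just one nonrandom parameter value. At that value, one application of the Cauchy–Schwarz inequality settles the first two branches together. We use no martingale for these branches, no expansion of the criterion and no uniform convergence in the parameter. For the third branch, we write each weight as the sum of its jumps. This makes both an asymptotic representation of Beran's estimator and a rate for it unnecessary.

Three qualifications are needed. First, the covariance matrices printed in XWZ are incorrect, so we prove the theorem with the correct ones. Second, we state integrability conditions that XWZ leave implicit; without some such condition the result fails even for uncensored data. Third, for Beran weights we add conditions on the covariate distribution, on smoothness and on the second bandwidth. XWZ ask only that this bandwidth tend to zero, which does not determine the limit.

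Several ingredients are known. Locating a minimizer by convexity follows Pollard (1991) and Hjort and Pollard (1993); see Brunel (2025) for a recent account. Our Lemma A.1 is a subgradient form of that idea, related to the monotone score arguments of Jurečková (1977) and Ritov (1987). That root-$n$ estimation of weights does not affect a kernel estimator is familiar from missing data (Wang et al., 2010), where kernel-estimated weights have also been studied (Wang et al., 1998). Our jump identity adapts the redistribution of mass of Efron (1967) and an identity of Robins and Rotnitzky (1992). We use it with the filtration of Bang and Tsiatis (2000), as XWZ do for Kaplan–Meier weights.

Section 2 defines the estimator. Section 3 states the results and compares them with the published formulas. The Appendix gives the assumptions and all proofs. The composite estimator of XWZ is not considered.

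## 2. Varying-coefficient quantile regression

### 2.1. Model specification

Let $T$ be a response and $W=(X,U)$ the covariates, with $X\in\mathbb R^p$ and $U\in\mathbb R$. For a fixed $\tau\in(0,1)$, the model is
$$T=X^\top a(U)+\varepsilon,\qquad P(\varepsilon<0\mid W)=\tau .$$
The censoring variable $C$ is independent of $T$ given $W$, and $G(t|w)=P(C\ge t\mid W=w)$. We observe $n$ independent copies $O_i$ of $O=(V,\Delta,W)$, where $V=\min(T,C)$ and $\Delta=I(T\le C)$.

Fix an interior point $u_0$ of the support of $U$, a kernel $K$ and a bandwidth $h$. Put
$$v=\frac{U-u_0}{h},\qquad Z=\binom1v\otimes X,\qquad H=\operatorname{diag}(1,h)\otimes I_p,\qquad \beta_0=\binom{a(u_0)}{a'(u_0)}.$$
Let $\phi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\phi_\tau(y)$. Given an estimator $\hat G$ that is positive at the uncensored observations, $\hat\beta$ is any measurable minimizer of
$$\sum_{i=1}^n\hat\omega_iK(v_i)\rho_\tau(T_i-Z_i^\top H\beta),\qquad \hat\omega_i=\frac{\Delta_i}{\hat G(T_i|W_i)}.\tag{2.1}$$

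### 2.2. Estimation of the censoring distribution

The standing hypothesis of XWZ, intended for the Kaplan–Meier estimator and for regression models such as Cox's, is
$$\hat G(t|w)-G(t|w)=\frac1n\sum_{j=1}^n\Psi(t,w,O_j)+o_p(n^{-1/2}).\tag{2.2}$$
They also consider Beran's estimator. With a second kernel $J$, a bandwidth $b$ and the convention $0/0=0$, it is
$$\hat G(t|w)=\prod_{j:\,V_j\le t,\ \Delta_j=0}\left[1-\frac{J\{(w-W_j)/b\}}{\sum_l I(V_l\ge V_j)J\{(w-W_l)/b\}}\right].\tag{2.3}$$
In (2.3), a constant coordinate of $X$ is omitted and $W$ is viewed as a vector in $\mathbb R^d$ with last coordinate $U$.

## 3. Asymptotic properties

### 3.1. Asymptotic results

Let $f(\cdot|W)$ be the conditional density of $\varepsilon$ and $f_U$ the density of $U$. Write $\mu_l=\int v^lK(v)\,dv$ and $\nu_l=\int v^lK^2(v)\,dv$. Define
$$\Gamma(u)=E\{f(0|W)XX^\top\mid U=u\},\qquad \Sigma(u)=E\left\{\frac{\phi_\tau^2(\varepsilon)}{G(T|W)}XX^\top\,\Big|\,U=u\right\},$$
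$$B=f_U(u_0)\begin{pmatrix}\mu_0&\mu_1\\ \mu_1&\mu_2\end{pmatrix}\otimes\Gamma(u_0),\qquad A=f_U(u_0)\begin{pmatrix}\nu_0&\nu_1\\ \nu_1&\nu_2\end{pmatrix}\otimes\Sigma(u_0),$$
$$c=\frac1{2(\mu_0\mu_2-\mu_1^2)}\binom{\mu_2^2-\mu_1\mu_3}{\mu_0\mu_3-\mu_1\mu_2}\otimes a''(u_0).$$

**Theorem 1** (Asymptotic normality). *Suppose that conditions (C1)–(C6) of the Appendix hold, $h\to0$ and $nh\to\infty$. Then there are nonrandom vectors $\gamma_h=h^2c+o(h^2)$ such that*
$$\sqrt{nh}\,\{H(\hat\beta-\beta_0)-\gamma_h\}\xrightarrow{\mathcal L}N(0,B^{-1}AB^{-1}).\tag{3.1}$$
*In particular, $H(\hat\beta-\beta_0)\to0$ in probability.*

The theorem applies whether or not censoring depends on the covariates, and $nh^5$ may be unbounded.

For Beran's estimator, suppose that censoring occurs in $[0,L]$ with hazard $\lambda(s|w)$, and let $S(s|w)=P(T\ge s\mid W=w)$. Considering separately $s$ below and above the conditional quantile gives
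$$q(s|w):=E\{\phi_\tau(\varepsilon)\mid T\ge s,W=w\}=\min\left\{\tau,\ (1-\tau)\frac{1-S(s|w)}{S(s|w)}\right\}.$$
Set
$$\varrho(w)=\int_0^L\frac{q^2S\lambda}{G}(s|w)\,ds,\qquad R=E\{\varrho(W)XX^\top\mid U=u_0\}.$$
Finally, let $k(v)=K(v)(1,v)^\top$ and $k_\kappa(v)=\int J(z)k(v+\kappa z_d)\,dz$, with $k_\infty=0$.

**Theorem 2** (Beran weights). *Let $\hat G$ be given by (2.3), and suppose that (C1)–(C5) and (C7) hold. Let $h\to0$, $nh\to\infty$,*
$$\sqrt{nh}\,\{b^2+(nb^d)^{-1}\}\to0\qquad\text{and}\qquad b/h\to\kappa\in[0,\infty].\tag{3.2}$$
*Then (3.1) holds with the same $\gamma_h$ and with $A$ replaced by*
$$A^{(\kappa)}=A+f_U(u_0)\int\big(k_\kappa k_\kappa^\top-kk_\kappa^\top-k_\kappa k^\top\big)\,dv\otimes R .$$

**Remark 1.** If $\kappa=\infty$, then $A^{(\kappa)}=A$. If $\kappa=0$, then $\Sigma(u_0)$ is reduced to $\Sigma(u_0)-R$. Condition (3.2) can be met in every dimension, with $\kappa=\infty$, by taking $b=n^{-1/(d+2)}$ and letting $nh$ grow slowly. For $d\le2$, the choice $h=n^{-1/5}$, $b=n^{-1/4}$ meets it with $\kappa=0$.

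### 3.2. Comparison with the published covariances

In place of $\Sigma(u_0)$, XWZ have $\tau(1-\tau)E\{(1+\varrho_j)XX^\top\mid U=u_0\}$. Here $j=1$ for Kaplan–Meier weights, $j=2$ for general weights satisfying (2.2), and
$$\varrho_1=\frac1\tau\int_0^L\big[\tau+(1-\tau)\{1-S(s|W)\}\big]\frac{\lambda(s)}{G(s)}\,ds,\qquad \varrho_2=\frac1{G(T|W)}-1 .$$
The second formula results from replacing $\phi_\tau^2(\varepsilon)$ in $\Sigma$ by its mean. This is valid at the median, but in general $\phi^2_\tau(\varepsilon)$ is correlated with $1/G(T|W)$.

**Example 1.** Let $X=1$, $u_0=1/2$ and $L=\tau$. Let $T$, $U$ and $C$ be independent, with $T$ and $U$ uniform on $[0,1]$ and $G(t)=1/\{1+\min(t,\tau)\}$ on $[0,1]$. Then $\lambda/G=1$ on $[0,L]$, and
$$\Sigma=E\big[\phi_\tau^2(T-\tau)\{1+\min(T,\tau)\}\big]=\tau(1-\tau)\left\{1+\frac{\tau(1+\tau)}2\right\}.$$
The two published formulas give
$$\tau(1-\tau)\left\{1+\frac{\tau(3-\tau)}2\right\}\qquad\text{and}\qquad\tau(1-\tau)\left\{1+\frac{\tau(2-\tau)}2\right\}.$$
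The first differs from $\Sigma$ for every $\tau$, and the second for every $\tau\ne1/2$.

For Beran weights and $\tau=1/2$, the formula of XWZ adds a nonnegative term to $\Sigma$. Theorem 2 with $\kappa=0$ instead subtracts $R>0$. Comparison with Theorem 1 shows that (2.3) cannot in general be treated as a special case of (2.2).

## Appendix

We use the following conditions. In (C2)–(C5), $u$ ranges over a neighborhood of $u_0$.

**(C1)** $K$ is bounded and nonnegative, vanishes outside $[-\ell,\ell]$, and has $\mu_0>0$.

**(C2)** $a$ is twice continuously differentiable.

**(C3)** $f_U$, $\Gamma$ and $\Sigma$ are continuous at $u_0$, $f_U(u_0)>0$, and $\Gamma(u_0)$ is nonsingular.

**(C4)** For some $\epsilon_0>0$, the density $f(y|x,u)$ exists and is uniformly bounded on $|y|\le\epsilon_0(1+|x|)$. As $y\to0$, it tends to $f(0|x,u)$ uniformly in $(x,u)$.

**(C5)** $\Omega=(1+|X|^2)/G(T|W)$ is uniformly integrable under the conditional laws given $U=u$.

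**(C6)** One of the following holds.

- (i) $\max_{i:|v_i|\le\ell}\Delta_i|\hat G(T_i|W_i)-G(T_i|W_i)|=o_p\{(nh)^{-1/2}\}$.
- (ii) Expansion (2.2) holds uniformly over the range of $(T,W)$, with $E\Psi(t,w,O)=0$, $\sup_{t,w}E\Psi^2(t,w,O)<\infty$ and $E\{\Delta\Psi^2(V,W,O)\}<\infty$.

**(C7)** (For Theorem 2 only.)

- (i) $W$ ranges over a compact rectangle $\mathcal W\subset\mathbb R^d$, on which its density $\pi$ is positive and Lipschitz.
- (ii) Censoring occurs only in $[0,L]$, with a hazard $\lambda(s|w)$ that is bounded together with its first two derivatives in $w$. The function $S$ is positive and Lipschitz on $[0,L]\times\mathcal W$.
- (iii) $J$ is a bounded symmetric density supported in the unit ball, and is continuous and positive at $0$.

**Remark 2.** Conditions (C1)–(C4) correspond to (A.1)–(A.4) of XWZ, with the corrected $\Sigma$. Symmetry of $K$ and differentiability of $f$ are not needed. Condition (C6)(ii) spells out their hypothesis (2.2).

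XWZ confine inference to an interval $[0,L]$ with positive probability of remaining at risk at $L$. If the response is truncated at $L$, censoring occurs only in that interval. When censoring is so confined, has a continuous distribution, is independent of $(T,W)$, and $P(V\ge L)>0$, the Kaplan–Meier estimator has uniform error $O_p(n^{-1/2})$ (Breslow and Crowley, 1974). It then satisfies (C6)(i).

**Remark 3.** Condition (C5) holds if $G(T|W)$ is bounded away from zero and $E(|X|^{2+\epsilon}\mid U=u)$ is bounded for some $\epsilon>0$. It cannot simply be dropped. Take uncensored data with $a=0$ and $T$ independent of $W$. Given $U=u$, let $X=\theta^{-1/2}$ with probability $\theta=e^{-1/|u-u_0|}$, and let $X=1$ otherwise. Then $E(X^2\mid U=u)=2-\theta$ is smooth. For $h=n^{-1/5}$, however, every $X_i$ that enters (2.1) equals $1$ with probability tending to one. The limiting variance is therefore twice the value in (3.1).

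### Notation

The *window* is the set of indices $i$ with $\chi_i:=I(|v_i|\le\ell)=1$. Write $E_h\zeta=h^{-1}E(\chi\zeta)$. By (C3) and (C5), $E_h\Omega=O(1)$, and
$$E_h(\Omega|\zeta_n|)\to0\quad\text{whenever the $\zeta_n$ are uniformly bounded and }E_h|\zeta_n|\to0.\tag{A.1}$$

The true weight $\omega=\Delta/G(T|W)$ satisfies $E(\omega\mid T,W)=1$ and $E(\omega^2\mid T,W)=1/G(T|W)$. Put
$$\delta_i=\chi_i\omega_i\{\hat G(V_i|W_i)-G(V_i|W_i)\}.$$
In the window, $\hat\omega_i=\omega_i/(1+\delta_i)$, so
$$|\hat\omega_i-\omega_i|\le2|\delta_i|\omega_i\qquad\text{if }|\delta_i|\le1/2.\tag{A.2}$$

With $\gamma=H(\beta-\beta_0)$, the residual in (2.1) is $\varepsilon-y(\gamma)$, where
$$y(\gamma)=Z^\top\gamma-X^\top\{a(U)-a(u_0)-a'(u_0)(U-u_0)\}.$$
In the window, $|y(\gamma)|=O(|\gamma|+h^2)|X|$. The score is $\psi(\gamma)=K(v)Z\phi_\tau\{\varepsilon-y(\gamma)\}$.

### Two lemmas

**Lemma A.1.** *Let $\hat t_n$ minimize a random convex function $Q_n$ on a fixed Euclidean space, and let $g_n(t)$ be a subgradient of $Q_n$ at $t$. Suppose that $g_n(0)=O_p(1)$ and that $g_n(t)-g_n(0)\to Bt$ in probability for each $t$, where $B$ is symmetric positive definite. Then $\hat t_n=-B^{-1}g_n(0)+o_p(1)$.*

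**Proof.** After a linear change of variable, we may take $B=I$. Put $t^*=-g_n(0)$, fix $r,\epsilon>0$, and take a finite $\epsilon/4$-net of the ball of radius $r+\epsilon$. With probability tending to one, $|g_n(t)-(t-t^*)|\le\epsilon/4$ at every point of the net.

On this event, suppose that $|t^*|\le r$ and $\hat t_n=t^*+\alpha e$, with $|e|=1$ and $\alpha\ge2\epsilon$. Choose a net point $t$ within $\epsilon/4$ of $t^*+\epsilon e$. Then $|g_n(t)-\epsilon e|\le\epsilon/2$, so
$$Q_n(\hat t_n)-Q_n(t)\ge g_n(t)^\top(\hat t_n-t)\ge\frac\epsilon2(\alpha-\epsilon)-\frac{3\epsilon}2\cdot\frac\epsilon4>0,$$
a contradiction. Hence $P(|\hat t_n-t^*|\ge2\epsilon)\le P(|t^*|>r)+o(1)$. Now let $r\to\infty$. □

**Lemma A.2.** *Assume (C1)–(C5), $h\to0$ and $nh\to\infty$.*

*(a) For small $h$, there is a nonrandom $\gamma_h=h^2c+o(h^2)$ with $E\psi(\gamma_h)=0$.*

*(b) Write $\psi_i=\psi_i(\gamma_h)$ and $\Xi_n=(nh)^{-1/2}\sum_i\hat\omega_i\psi_i$. If $\max_i|\delta_i|=o_p(1)$ and $\Xi_n=O_p(1)$, then*
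$$\sqrt{nh}\,\{H(\hat\beta-\beta_0)-\gamma_h\}=B^{-1}\Xi_n+o_p(1).$$

**Proof.** (a) For small $h$ and $\gamma$, let
$$m_h(\gamma)=-E_h\psi(\gamma)=E_h\Big\{K(v)Z\int_0^{y(\gamma)}f(y|W)\,dy\Big\}.$$
By (C4), the supremum of $|f(y|W)-f(0|W)|$ over $|y|\le o(1)|X|$ is bounded and tends to zero uniformly on bounded sets of $X$. Thus (A.1) applies to it, and we may replace $f(y|W)$ by $f(0|W)$ to first order. Also, $y(0)=-\frac12h^2v^2X^\top\{a''(u_0)+o(1)\}$ uniformly in the window. With (C3), it follows that, as $(h,\gamma,\gamma')\to0$,
$$m_h(\gamma')-m_h(\gamma)=\{B+o(1)\}(\gamma'-\gamma),\tag{A.3}$$
$$m_h(0)=-\frac{h^2}2f_U(u_0)\binom{\mu_2}{\mu_3}\otimes\Gamma(u_0)a''(u_0)+o(h^2)=-h^2Bc+o(h^2).$$

The matrix $B$ is positive definite by (C1) and (C3). For small $h$, the map $\gamma\mapsto\gamma-B^{-1}m_h(\gamma)$ is therefore a $\frac12$-contraction on a fixed small ball, and it moves $0$ by $O(h^2)$. It has a fixed point $\gamma_h=O(h^2)$, and (A.3) gives $\gamma_h=h^2c+o(h^2)$.

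(b) Regard (2.1) as a function of $t=\sqrt{nh}(\gamma-\gamma_h)$. It is convex, with subgradient
$$g_n(t)=-(nh)^{-1/2}\sum_i\hat\omega_i\psi_i(\gamma_h+t/\sqrt{nh}).$$
Thus $g_n(0)=-\Xi_n$. For fixed $t$,
$$g_n(t)-g_n(0)=(nh)^{-1/2}\sum_i\hat\omega_i\eta_i,\qquad \eta=\psi(\gamma_h)-\psi(\gamma_h+t/\sqrt{nh}).$$
Here $|\eta|=K(v)|Z|\zeta$, where $\zeta$ indicates that the residual changes sign. By (C4), $E(\zeta\mid W)=O(|X|/\sqrt{nh})$ in the window.

With $\omega_i$ in place of $\hat\omega_i$, the normalized sum has mean $\sqrt{nh}\,E_h\eta\to Bt$ by (A.3). Its variance is $O\{E_h(\Omega\zeta)\}\to0$ by (A.1). By (A.2), with probability tending to one, changing the weights costs at most
$$2\max_i|\delta_i|\cdot(nh)^{-1/2}\sum_i\omega_i|\eta_i|.$$
This is $o_p(1)$, because the second factor has mean $\sqrt{nh}\,E_h|\eta|=O(E_h|X|^2)=O(1)$. Lemma A.1 completes the proof. □

### Proof of Theorem 1

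The vectors $\omega_i\psi_i$ are independent and identically distributed, with mean zero. The indicator of $\phi_\tau\{\varepsilon-y(\gamma_h)\}\ne\phi_\tau(\varepsilon)$ has $E_h$-mean $O(h^2)$. Hence (A.1) and (C3) give
$$E_h(\omega^2\psi\psi^\top)=E_h\{K^2(v)ZZ^\top\phi_\tau^2(\varepsilon)/G(T|W)\}+o(1)\to A.\tag{A.4}$$
Since $\omega|\psi|=O(\Omega)$, Lindeberg's condition follows from $E_h\{\Omega I(\Omega>\epsilon\sqrt{nh})\}\to0$ for every $\epsilon>0$. Therefore $(nh)^{-1/2}\sum_i\omega_i\psi_i\xrightarrow{\mathcal L}N(0,A)$.

Next, $E\sum_i\chi_i\omega_i^2=O(nh)$. Under (C6)(i), this gives $\sum_i\delta_i^2=o_p(1)$ at once. Under (C6)(ii), evaluate (2.2) at an uncensored $(V_i,W_i)$. The term $j=i$ and the remainder are $o_p(n^{-1/2})$ uniformly in $i$. Given $O_i$, the other terms together have mean square $O(1/n)$. So $\sum_i\delta_i^2=O_p(h)=o_p(1)$ in this case too.

By (A.2) and the Cauchy–Schwarz inequality, with probability tending to one,
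$$\Big|\Xi_n-\frac1{\sqrt{nh}}\sum_i\omega_i\psi_i\Big|\le2\Big(\sum_i\delta_i^2\Big)^{1/2}\Big(\frac1{nh}\sum_i\omega_i^2|\psi_i|^2\Big)^{1/2}.$$
The right side is $o_p(1)$ by (A.4). Lemma A.2 now yields (3.1). □

### Proof of Theorem 2

By Lemma A.2, it suffices to prove that $\max_i|\delta_i|=o_p(1)$ and $\Xi_n\xrightarrow{\mathcal L}N(0,A^{(\kappa)})$.

A subscript $i$ on $G,\hat G,S,\lambda,q$ denotes evaluation at $W_i$, and time integrals run over $[0,L]$. By (C7), the $\psi_i$ are bounded, $G$ and $S$ are bounded away from zero, and $G$, $S$ and $q$ are Lipschitz. Put
$$Y_i(s)=I(V_i\ge s),\qquad N_i(s)=I(V_i\le s,\Delta_i=0),\qquad dM_i=dN_i-Y_i\lambda_i\,ds,$$
$$J_{ij}=\frac{J\{(W_i-W_j)/b\}}{nb^d},\qquad D_i=\sum_jJ_{ij}Y_j,\qquad \pi_i=\int J(z)\pi(W_i+bz)\,dz.$$
The $\pi_i$ are bounded above and away from zero.

Use the filtration generated by the $N_i$, with all the $(T_i,W_i)$ known at time zero. The $M_i$ are orthogonal martingales with predictable variations $\int Y_i\lambda_i\,ds$. We need the following consequence of Lenglart's inequality (Fleming and Harrington, 1991, Section 3.4). For locally bounded predictable processes $\zeta_j$,
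$$\sum_j\int|\zeta_j|^2Y_j\lambda_j\,ds=o_p(nh)\quad\Longrightarrow\quad\sum_j\int\zeta_j\,dM_j=o_p(\sqrt{nh}).\tag{A.5}$$

*Step 1: consistency.* We claim that, uniformly over $i$ in the window and $s\in[0,L]$,
$$D_i=\pi_iS_iG_i+o_p(1),\qquad \hat G_i=G_i+o_p(1).\tag{A.6}$$

Divide $[0,L]$ into $m$ equal cells. For a cell $(s,s']$, let $F_i=\sum_jJ_{ij}\{N_j(s')-N_j(s)\}$. Given $W_i$, both $D_i$ at a grid point and $F_i$ are sums of independent nonnegative terms of size $O\{(nb^d)^{-1}\}$. Their means are $\pi_iS_iG_i+o(1)$ and $\pi_i\int_s^{s'}S_iG_i\lambda_i+o(1)$, respectively. By Bernstein's inequality, the probability that any of these sums in the window deviates from its mean by a fixed amount is $O(nh)e^{-c_0nb^d}$ for some $c_0>0$. This tends to zero by (3.2).

Since $x/D\le-\log(1-x/D)\le x/(D-x)$, the increase of $-\log\hat G_i$ over the cell lies almost surely between $F_i/D_i(s)$ and $F_i/D_i(s')$. Both bounds equal $\int_s^{s'}\lambda_i+O(m^{-2})+o_p(1)$. Sum over the cells, use monotonicity between grid points, and let $m\to\infty$. This proves (A.6), and hence $\max_i|\delta_i|=o_p(1)$.

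*Step 2: an identity for the weights.* The process $\{1-N_i(s)\}/\hat G_i(\min(s,V_i))$ starts at $1$ and ends at $\hat\omega_i$. It moves only at observed censoring times, which almost surely have no ties. Put $P_i(s)=Y_i(s)/\hat G_i(s-)$. Summing the jumps gives
$$\hat\omega_i=1-\int P_i\,dN_i+\sum_{j\ne i}\int\frac{P_iJ_{ij}}{D_i-J_{ij}}\,dN_j.\tag{A.7}$$
By (A.6), replacing $D_i-J_{ij}$ by $D_i$ and including $j=i$ costs $O_p\{(nb^d)^{-1}\}$, uniformly in the window. Substituting $dN_j=dM_j+Y_j\lambda_j\,ds$ then gives
$$\hat\omega_i=1-\int P_i\,dM_i+\sum_j\int\frac{P_iJ_{ij}}{D_i}\,dM_j+\int\frac{P_i}{D_i}\Big\{\sum_jJ_{ij}Y_j(\lambda_j-\lambda_i)\Big\}ds+O_p\Big(\frac1{nb^d}\Big).$$

Given $W_i$, the sum in braces has variance $O\{b^2/(nb^d)\}$ and mean
$$\frac{n-1}n\int J(z)\,(\pi SG)(s|W_i+bz)\,\{\lambda(s|W_i+bz)-\lambda(s|W_i)\}\,dz.$$
By Taylor's formula and the symmetry of $J$, the mean is $O(b^2)$ unless $W_i$ is within $b$ of the boundary of $\mathcal W$. In that case it is $O(b)$, and the probability that this happens with $\chi_i=1$ is $O(hb)$.

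Since $b(nb^d)^{-1/2}\le b^2+(nb^d)^{-1}$, the last two terms of $\hat\omega_i$ contribute $O_p[\sqrt{nh}\{b^2+(nb^d)^{-1}\}]=o_p(1)$ to $\Xi_n$. Interchanging the sums over $i$ and $j$, we obtain
$$\Xi_n=\frac1{\sqrt{nh}}\sum_j\Big\{\psi_j+\int(\hat\xi_j-\psi_jP_j)\,dM_j\Big\}+o_p(1),\qquad\hat\xi_j=\sum_i\frac{J_{ij}\psi_iP_i}{D_i}.\tag{A.8}$$

*Step 3: the integrands.* The integrands in (A.8) are adapted, left-continuous step functions. By (A.5) and (A.6), we may replace $\psi_jP_j$ by $\psi_j/G_j$. We next show that
$$\sum_j\int|\hat\xi_j-\xi_j|^2ds=o_p(nh),\qquad\text{where }\xi_j=k_{b/h}(v_j)\otimes X_j\,\frac{q_j}{G_j}.\tag{A.9}$$

Let $\bar\chi_j=\int J(z)I(|v_j+bz_d/h|\le\ell)\,dz$. Then $0\le\bar\chi_j\le1$ and $E\bar\chi_j=O(h)$. If $\zeta_i$ is a bounded function of $(T_i,C_i,W_i)$, then, given $W_j$,
$$\sum_{i\ne j}J_{ij}\chi_i\zeta_i\quad\text{has mean }O(\bar\chi_j)\text{ and variance }O\{\bar\chi_j/(nb^d)\}.\tag{A.10}$$
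Each of the following changes to $\hat\xi_j$ therefore costs $o_p(nh)$ in the squared norm of (A.9).

1. Delete the term $i=j$, which is $\chi_j\,O_p\{(nb^d)^{-1}\}$ uniformly.
2. Replace $P_i/D_i$ by $Y_i/(\pi_iS_iG_i^2)$. This uses (A.6) and the bound $\sum_j(\sum_{i\ne j}J_{ij}\chi_i)^2=O_p(nh)$, which follows from (A.10).
3. Replace the resulting sum by its mean given $W_j$, using the variance bound in (A.10).

Now
$$E(\psi_iY_i\mid W_i)=k(v_i)\otimes X_i\,S_iG_i\{q_i+O(h^2)\}.\tag{A.11}$$
By Lipschitz continuity, the mean in item 3 is thus $\xi_j+o(1)\bar\chi_j$, uniformly, when $W_j$ is more than $2b$ from the boundary. Otherwise both the mean and $\xi_j$ are $O(\bar\chi_j)$. Because $u_0$ is interior, the expectation of $\bar\chi_j$ over this boundary event is $O(hb)$. This proves (A.9).

*Step 4: the limit.* Direct integration gives $\omega_j=1-\int dM_j/G_j$. Combining this with (A.5), (A.8) and (A.9) yields
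$$\Xi_n=\frac1{\sqrt{nh}}\sum_j\Big(\omega_j\psi_j+\int\xi_j\,dM_j\Big)+o_p(1).$$
The summands are independent, identically distributed, centered and uniformly bounded. The martingale isometry and (A.11) give
$$E\Big\{\int\xi\,dM\Big(\int\xi\,dM\Big)^{\!\top}\Big\}=E\big\{k_{b/h}(v)k_{b/h}(v)^\top\otimes\varrho(W)XX^\top\big\},$$
$$E\Big\{\omega\psi\Big(\int\xi\,dM\Big)^{\!\top}\Big\}=-E\int\psi\xi^\top\frac{Y\lambda}G\,ds=-E\big\{k(v)k_{b/h}(v)^\top\otimes\varrho(W)XX^\top\big\}+o(h).$$

These expectations involve only $|U-u_0|\le\ell h+b$, and $E\{\varrho(W)XX^\top\mid U=u\}$ is continuous by (C7). Moreover, $k_{b/h}\to k_\kappa$ in $L^2$. For finite $\kappa$, this follows from continuity of translation. For $\kappa=\infty$, it follows from $\|k_{b/h}\|_\infty=O(h/b)$ and $\|k_{b/h}\|_1\le\|k\|_1$.

Together with (A.4), this shows that $h^{-1}$ times the covariance of a summand tends to $A^{(\kappa)}$. Lindeberg's theorem gives $\Xi_n\xrightarrow{\mathcal L}N(0,A^{(\kappa)})$. □
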